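\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent\textbf{Proof}.}{\hspace{\fill}$\Box$\medskip}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\M}{\mathcal M}
\newcommand{\Mb}{\overline{\mathcal M}}
\newcommand{\dn}{\partial_{n_A}}
\newcommand{\loc}{\mathrm{loc}}
\title{Upper semicontinuity and structure of the solutions to a boundary control problem with unbounded constraint sets and vanishing control cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} {\small We consider a parametric boundary control problem for a semilinear elliptic equation in a planar domain, with a one-sided mixed constraint and a control cost whose weight may vanish. The absorption term grows like $y^q$ with $q>1$, the constraint function grows at most like $y^{(q+1)/2}$, and both satisfy a monotonicity condition at infinity. We show that the closure of the set of admissible states is homeomorphic to a compact space of boundary measures which may be infinite on a closed set. For costs that are bounded below, of polynomial growth and essentially increasing for large states, the solution map is upper semicontinuous in this space at weight zero. For $L^p$ tracking on the whole domain, a finite optimal measure exists for every target if and only if $q\le p+1$. For $L^2$ tracking on an interior smooth Jordan subdomain, a connected boundary and an open dense set of targets, every optimal measure consists of finitely many point sources and finitely many arcs of infinite flux. Both occur for open sets of targets.}

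\medskip
\noindent{\bf Key words.} Parametric optimal control, upper semicontinuity, noncoercive cost, mixed pointwise constraint, measure controls, boundary blow-up.

\noindent{\bf AMS Subject Classifications.} 49K40 $\cdot$ 49J20 $\cdot$ 49J45 $\cdot$ 35J61.

\section{Introduction}

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^{1,1}$ boundary $\Gamma$. This paper concerns the problem of choosing $u\in L^2(\Gamma)$ and $y\in Y:=H^1(\Omega)\cap C(\Ob)$ so as to
\begin{equation}\label{P1}
\text{minimize}\quad J_0(y,\mu)+\gamma\int_\Gamma\varphi(\mu^{(2)})u^2\,d\sigma
\end{equation}
subject to
\begin{align}
&Ay+f(x,y)=0\ \text{ in }\Omega,\qquad \dn y=u+\lambda^{(1)}\ \text{ on }\Gamma,\label{P2}\\
&g(x,y)+u+\lambda^{(2)}\ge0\ \text{ a.e. on }\Gamma,\label{P3}
\end{align}
where
$$J_0(y,\mu):=\int_\Omega L(x,y,\mu^{(1)})\,dx+\int_\Gamma\ell(x,y,\mu^{(2)})\,d\sigma .$$
Here $Ay=-\sum_{i,j}D_j(a_{ij}D_iy)+a_0y$, and $\dn$ is the outward conormal derivative. The parameters are $\gamma\ge0$, $\mu\in\Pi:=L^\infty(\Omega)\times L^\infty(\Gamma)$ and $\lambda\in\Lambda:=L^2(\Gamma)^2$. The pairs satisfying \eqref{P2}--\eqref{P3} form the admissible set $K(\lambda)$.

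For $\gamma=1$ this is the problem of Son and Dao \cite{SD}. We have changed the signs of $y$, $u$ and $\lambda$, which reverses the inequality in \eqref{P3} and makes large states positive. Son and Dao proved that the solution map is upper semicontinuous although the problem is nonconvex and $K(\lambda)$ is unbounded. Later they obtained H\"older stability for a related problem under a second-order condition \cite{SD2}. The compactness in \cite{SD} comes entirely from the control cost. We ask what becomes of the solutions when this term is removed.

Stability results without a control cost, such as \cite{DJV,QW}, rely on two-sided bounds for the control and on growth conditions at the reference solution. Casas and Kunisch \cite{CK} control semilinear equations by measures, and put the total variation in the cost. The result closest to our question is due to Clason and Schiela \cite{CS}. For a \emph{linear} equation and a Slater-type condition, they show that the constraint $u\ge0$ and a tracking term together bound the mass of the controls, so that an optimal finite measure exists. For a nonlinear equation this mechanism can fail, as one sees from the example with which \cite{SD} illustrates the lack of compactness of $K(\lambda)$.

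\begin{example}\label{ex1}{\rm
Let $\Omega$ be the unit disc and let $y_n$ solve $-\Delta y+y+y^3=0$ with normal derivative $u_n=n$. The controls are unbounded even in $L^1(\Gamma)$. By the estimate of Keller \cite{Ke} and Osserman \cite{Os}, however, the states increase to a function which is finite in $\Omega$. A tracking term supported in the interior therefore stays bounded along this sequence, and it tends to zero if the limit function is the target.}
\end{example}

We shall treat such limits as controls in their own right. Under the growth assumptions of Section \ref{S2}, in which $f$ behaves like $y^q$, we obtain four results.
\begin{itemize}
\item The locally uniform limits of admissible states correspond one-to-one to pairs $(F,m)$, where $F\subset\Gamma$ is a closed set of infinite flux and $m\ge0$ is a Radon measure on $\Gamma\setminus F$ (Theorem \ref{T1}).
\item In the compact space of these pairs the problem with $\gamma=0$ is solvable, has the original infimum, and is stable under joint perturbations of $\gamma$, $\mu$ and $\lambda$ (Theorem \ref{T2}). No coercivity, convexity or second-order condition is used.
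\item A cost of growth $y^p$ on all of $\Omega$ rules out infinite flux if $q\le p+1$, and this exponent is sharp (Theorem \ref{T3}). For quadratic tracking, the existence result of \cite{CS} thus survives exactly up to the cubic nonlinearity.
\item If $\Gamma$ is connected and the state is observed only in the interior, each nondegenerate solution consists of finitely many arcs of infinite flux and finitely many point sources (Theorem \ref{T4}). No analyticity is needed, and $f$ and $g$ are only measurable in $x$.
\end{itemize}
The topology in Theorem \ref{T2} is weaker than the norm topology used in \cite{SD} for $\gamma>0$. The last two results show that at $\gamma=0$ one has to leave $L^2(\Gamma)$, and in general the finite measures as well.

Several of our tools come from the theory of equations with absorption. Pairs $(F,m)$ were used by Le Gall \cite{LG} and by Marcus and V\'eron \cite{MV,MV2} to describe the \emph{Dirichlet} traces of positive solutions. We take from this theory the idea of bounding a solution from below by solutions with Dirac data. Nonlinear flux conditions with finite measures were studied, for linear equations in $\Omega$, by Boukarabila and V\'eron \cite{BV}. Our uniqueness proof is a variant of Safonov's ratio argument for large solutions (see \cite{DKS}), adapted to a nonlinear flux condition with measure data. The counting of nodal domains in the last proof is in the spirit of Alessandrini \cite{Al}.

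Section \ref{S2} contains the assumptions and the main results. In Section \ref{S3} we solve the state equation with infinite flux. The theorems are proved in Section \ref{S4}.

\section{Assumptions and statement of main results}\label{S2}

Fix $(\bar\mu,\bar\lambda)\in\Pi\times\Lambda$ and $\epsilon_0>0$, and let $\Pi_0\subset\Pi$ be the closed ball with centre $\bar\mu$ and radius $\epsilon_0$. The conditions below are required for a.a.\ $x$ and for all real $\mu^{(i)}$ with $|\mu^{(i)}-\bar\mu^{(i)}(x)|\le\epsilon_0$. We call a function on $\Ob$ \emph{integrable} if its restrictions belong to $L^1(\Omega)$ and $L^1(\Gamma)$.

\medskip\noindent(\textbf{A1}) $L$ and $\ell$ are measurable in $x$ and continuous in the other variables. There are $p_0\ge1$, an integrable $\vartheta_0$ and, for each $M>0$, an integrable $\vartheta_M$ and a constant $C_M$ such that $L,\ell\ge-\vartheta_0(x)$ for all $y$, and $L,\ell\le\vartheta_M(x)+C_M|y|^{p_0}$ for $y\ge-M$.

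\medskip\noindent(\textbf{A2}) $L(x,s,\bar\mu^{(1)}(x))\le L(x,t,\bar\mu^{(1)}(x))+\vartheta_0(x)$ for $0\le s\le t$, and $\ell(x,\cdot,\mu^{(2)})$ is nondecreasing on $[t_0,\infty)$ for some fixed $t_0\ge1$.

\medskip\noindent(\textbf{A3}) $\varphi:\mathbb R\to(0,\infty)$ is continuous.

\medskip\noindent(\textbf{A4}) The matrix $\mathsf A=(a_{ij})$ is symmetric, Lipschitz continuous on $\Ob$ and uniformly elliptic with constant $\alpha_0>0$. The function $a_0\in L^\infty(\Omega)$ is nonnegative and not a.e.\ zero.

\medskip\noindent(\textbf{A5}) $f$ and $g$ are measurable in $x$, of class $C^1$ and nondecreasing in $y$, and vanish at $y=0$. On bounded sets of $y$, the derivatives $f_y$ and $g_y$ are bounded and Lipschitz in $y$, uniformly in $x$.

\medskip\noindent(\textbf{A6}) There are $q>1$, $\delta>0$ and $C_1\ge1$ such that
$$C_1^{-1}t^q\le f(x,t)\le C_1t^q,\qquad g(x,t)\le C_1t^{(q+1)/2}\qquad(t\ge t_0),$$
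and $f(x,t)/t^{1+\delta}$ and $g(x,t)/t$ are nondecreasing in $t\ge t_0$.

\medskip
Assumptions (A4) and (A5) are those of \cite{SD}, and (A6) describes the superlinear absorption. Nothing in (A1)--(A2) forces the cost to grow. We put
$$\beta:=\frac2{q-1},\qquad\text{so that}\qquad \beta q=\beta+2,\quad \beta\,\frac{q+1}2=\beta+1 .$$
We write $f(y)$ for $f(\cdot,y(\cdot))$, $d_F$ for the distance to a set $F$, and
$a(y,\zeta):=\int_\Omega(\mathsf A\nabla y\cdot\nabla\zeta+a_0y\zeta)\,dx$. The space $C(\Omega)$ carries the topology of locally uniform convergence.

It is convenient to use the slack $w:=g(y)+u+\lambda^{(2)}$ as the control. Then \eqref{P2}--\eqref{P3} read
\begin{equation}\label{slack}
Ay+f(y)=0,\qquad \dn y+g(y)=w+\psi,\qquad w\ge0,\qquad\text{where }\psi:=\lambda^{(1)}-\lambda^{(2)}.
\end{equation}

An \emph{extended measure} is a pair $\nu=(F,m)$, where $F\subset\Gamma$ is closed and $m$ is a nonnegative Radon measure on $\Gamma\setminus F$. We set $\nu(E)=\infty$ if $E$ meets $F$, and $\nu(E)=m(E)$ otherwise. Let $\Mb$ be the set of extended measures. Those with $F=\emptyset$ form the set $\M$ of finite nonnegative measures, and we identify $w$ with $w\,d\sigma\in\M$. We say that $\nu_n=(F_n,m_n)$ \emph{converges} to $\nu$ if
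\begin{itemize}
\item $\nu_n(O)\to\infty$ for every relatively open $O\subset\Gamma$ which meets $F$;
\item for every $\zeta\in C_c(\Gamma\setminus F)$, the support of $\zeta$ misses $F_n$ for large $n$, and $\int\zeta\,dm_n\to\int\zeta\,dm$.
\end{itemize}
On $\M$ this is weak$^*$ convergence.

A \emph{state} of $\nu=(F,m)$ is a function $y\in C(\Omega)$ which is bounded below, belongs to $W^{1,r}_\loc(\Ob\setminus F)$ for all $r<2$, and has the following two properties. First,
\begin{equation}\label{weak}
a(y,\zeta)+\int_\Omega f(y)\zeta\,dx+\int_\Gamma g(y)\zeta\,d\sigma=\int_\Gamma\zeta\,dm+\int_\Gamma\psi\zeta\,d\sigma
\end{equation}
for all Lipschitz functions $\zeta$ vanishing near $F$. Second, if $F\ne\emptyset$, then
\begin{equation}\label{blow}
y\ge c\,d_F^{-\beta}-C\ \text{ in }\Omega\quad\text{for some }c,C>0 .
\end{equation}
Here and below, local spaces on a relatively open set $G\subset\Ob$ refer to compact subsets of $G$, which may touch $\Gamma$.

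\begin{theorem}\label{T1}
Assume {\rm(A4)--(A6)} and let $\lambda\in\Lambda$.
\begin{itemize}
\item[\rm(i)] Every $\nu\in\Mb$ has exactly one state $y[\nu,\lambda]$. There is $C_0$, independent of $\nu$, such that
$\|y[\nu,\lambda]-y[\nu,\lambda']\|_{L^\infty(\Omega)}\le C_0\|\lambda-\lambda'\|_\Lambda$ for all $\lambda,\lambda'$.
\item[\rm(ii)] The convergence in $\Mb$ is that of a compact metric space. The map $\nu\mapsto y[\nu,\lambda]$ is a homeomorphism of $\Mb$ onto the closure of $\{y:(y,u)\in K(\lambda)\}$ in $C(\Omega)$.
\end{itemize}
\end{theorem}

In Example \ref{ex1} the limit control is $(\Gamma,0)$. We give the trace of a state the value $+\infty$ on $F$, put $\ell(x,+\infty,\mu^{(2)}):=\lim_{t\to\infty}\ell(x,t,\mu^{(2)})$, and define
$$I(\nu,\mu,\lambda):=J_0(y[\nu,\lambda],\mu)\in(-\infty,+\infty].$$
For $\gamma=0$, let $V(0,\mu,\lambda)$ be the infimum of $I(\cdot,\mu,\lambda)$ over $\Mb$, and let $S(0,\mu,\lambda)$ be the set of pairs $(y[\nu,\lambda],\nu)$ at which it is attained. For $\gamma>0$, let $V(\gamma,\mu,\lambda)$ be the optimal value of \eqref{P1}--\eqref{P3}, and let $S(\gamma,\mu,\lambda)$ be the set of its solutions, written as pairs $(y,w)$. Recall that $S$ is \emph{upper semicontinuous} at a point if each open set containing its value there contains its values at all nearby points.

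\begin{theorem}\label{T2}
Assume {\rm(A1)--(A6)}.
\begin{itemize}
\item[\rm(i)] $S(\gamma,\mu,\lambda)\neq\emptyset$ for all $(\gamma,\mu,\lambda)\in[0,\infty)\times\Pi_0\times\Lambda$.
\item[\rm(ii)] $V(0,\bar\mu,\bar\lambda)=\inf\{J_0(y,\bar\mu):(y,u)\in K(\bar\lambda)\}$, and $V$ is continuous at $(0,\bar\mu,\bar\lambda)$.
\item[\rm(iii)] $S:[0,\infty)\times\Pi_0\times\Lambda\rightrightarrows C(\Omega)\times\Mb$ is upper semicontinuous at $(0,\bar\mu,\bar\lambda)$. It is continuous there if $S(0,\bar\mu,\bar\lambda)$ has only one element.
\end{itemize}
\end{theorem}

The next result decides when finite measures suffice.

\begin{theorem}\label{T3}
Assume {\rm(A3)--(A6)} and let $p>0$.
\begin{itemize}
\item[\rm(i)] Let $q\le p+1$. Suppose that {\rm(A1)--(A2)} hold and that $L(x,y,\bar\mu^{(1)}(x))\ge cy^p-\vartheta_0(x)$ for a.a.\ $x\in\Omega$ and all $y\ge0$, with $c>0$. Then, for parameters near $(0,\bar\mu,\bar\lambda)$, all optimal $\nu$ are finite measures of uniformly bounded mass. As the parameters tend to $(0,\bar\mu,\bar\lambda)$, each sequence of solutions has a subsequence converging to an element of $S(0,\bar\mu,\bar\lambda)$, strongly in $W^{1,r}(\Omega)$, $r<2$, for the states and weakly$^*$ for the measures.
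\item[\rm(ii)] Let $q>p+1$. Then there is $y_d\in L^p(\Omega)$ such that, for $L=|y-y_d|^p$ and $\ell=0$, the function $I(\cdot,\bar\mu,\bar\lambda)$ has no minimizer in $\M$. Moreover, the optimal controls $u_\gamma$ of \eqref{P1}--\eqref{P3} at $(\gamma,\bar\mu,\bar\lambda)$ satisfy $\|u_\gamma\|_{L^1(\Gamma)}\to\infty$ as $\gamma\downarrow0$.
\end{itemize}
\end{theorem}

Our last theorem concerns interior observation.

\medskip\noindent(\textbf{A7}) $\Gamma$ is connected, $\ell=0$, and $L=0$ for $x$ outside a compact subset of $\Omega$. The function $L(x,\cdot,\bar\mu^{(1)}(x))$ is of class $C^1$, and on each bounded set of $y$ its derivative $L_y$ is dominated by a function in $L^2(\Omega)$.

\medskip
We call $(\bar y,\bar\nu)\in S(0,\bar\mu,\bar\lambda)$ \emph{degenerate} if the adjoint equation
\begin{equation}\label{adj}
A\phi+f_y(\bar y)\phi=L_y(\bar y)\quad\text{in }\Omega
\end{equation}
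has a solution $\phi\in H^1(\Omega)$ with compact support in $\Omega$. Some such exception is unavoidable, because every $\nu$ is optimal when its own state is the target.

\begin{theorem}\label{T4}
Assume {\rm(A1)--(A7)}.
\begin{itemize}
\item[\rm(i)] If $(\bar y,(F,m))\in S(0,\bar\mu,\bar\lambda)$ is nondegenerate, then $F$ is a finite union of points and closed arcs, and $m$ is a finite sum of multiples of Dirac measures. Either part may be absent.
\end{itemize}
Let now $L=\frac12\mathbf 1_\omega(y-y_d)^2$, where $\omega$ is a smooth Jordan domain with $\overline\omega\subset\Omega$ and $y_d\in L^2(\omega)$.
\begin{itemize}
\item[\rm(ii)] The targets for which all solutions are nondegenerate form an open dense subset of $L^2(\omega)$.
\item[\rm(iii)] For each $N$ there is a nonempty open set of targets for which every solution has $F=\emptyset$ and at least $N$ atoms. There is also a nonempty open set of targets for which, in every solution, $F$ contains an arc of positive length and $F\ne\Gamma$.
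\end{itemize}
\end{theorem}

\begin{example}{\rm
After the change of sign, Example 2.1 of \cite{SD} has the data
$$A=-\Delta+1,\quad f=y^3,\quad g=y,\quad L=y^4-y^2+\mu^{(1)},\quad \ell=y^2-y|y|,\quad\varphi(t)=\sqrt{1+t^2}.$$
They satisfy (A1)--(A6) with $q=3$ and $\delta=2$. For (A2), note that $s^4-s^2\le t^4-t^2+\frac14$ when $0\le s\le t$. Theorem \ref{T3}(i) applies with $p=4$, so the solutions accumulate only at optimal finite measures as $\gamma\downarrow0$. The same holds for $L=(y-y_d)^2$ with any $y_d\in L^2(\Omega)$, which is the borderline case $q=p+1$.}
\end{example}

\section{Auxiliary results}\label{S3}

In this section (A4)--(A6) are in force. We write $y[\nu]$ when $\lambda$ is fixed. The form $a$ is coercive on $H^1(\Omega)$. A sequence bounded in every $W^{1,r}(\Omega)$, $r<2$, is relatively compact in $L^s(\Omega)$ and $L^s(\Gamma)$ for every $s<\infty$. In particular, for a state $y$ the functions $f(y)$ and $g(y)$ are locally in every $L^s$ away from $F$.

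We start from two known facts. For (a) see \cite[Chapter 4]{Tr} and \cite[Lemma 3.1]{SD}. Part (b) follows from \cite{Gr} by the Fredholm alternative and duality.

\begin{lemma}\label{known}
{\rm(a)} For any $f,g$ satisfying {\rm(A5)}, the problem $Ay+f(y)=h_1$, $\dn y+g(y)=h_2$ has a unique solution $y\in Y$ for each $(h_1,h_2)\in L^2(\Omega)\times L^2(\Gamma)$. The solution operator is order preserving and Lipschitz continuous, with a constant $C_0$ independent of $f$ and $g$. Weak convergence of $h_2$ implies strong convergence of $y$.

{\rm(b)} For all $r$ in a neighbourhood of $2$, the form $a$ defines an isomorphism of $W^{1,r}(\Omega)$ onto $W^{1,r'}(\Omega)^*$, where $r'=r/(r-1)$.
\end{lemma}

The following two observations will be used often. In both, $G$ is relatively open in $\Ob$, and $Av$ and $\dn v$, taken in the weak sense, are locally square integrable on $G\cap\Omega$ and $G\cap\Gamma$.

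\medskip\noindent(\textbf R) \emph{If $v\in W^{1,r}_\loc(G)$ for all $r<2$, then $v\in H^1_\loc(G)\cap C(G)$.} Indeed, for a smooth cut-off function $\chi$,
$$a(\chi v,\zeta)=a(v,\chi\zeta)+\int_\Omega\big(v\,\mathsf A\nabla\chi\cdot\nabla\zeta-\zeta\,\mathsf A\nabla v\cdot\nabla\chi\big)dx .$$
The right side is a bounded functional on $W^{1,r}(\Omega)$ for $r\ge4/3$. By (b), $\chi v\in W^{1,r'}(\Omega)$ for some $r'>2$, with a corresponding estimate.

\medskip\noindent(\textbf C) \emph{Let $v\in H^1_\loc(G)\cap C(G)$. If $\{v>0\}$ is relatively compact in $G$, and $Av\le0$ and $\dn v\le0$ a.e.\ on this set, then $v\le0$.} Indeed, testing with $v_+$ gives $a(v_+,v_+)\le0$.

\begin{lemma}\label{finite}
Every $m\in\M$ has a unique state. It is nondecreasing in $m$ and satisfies the estimate in Theorem \ref{T1}{\rm(i)}. If $m_n\to m$ in $\M$ and $\lambda_n\to\lambda$, then $y[m_n,\lambda_n]\to y[m,\lambda]$ in $W^{1,r}(\Omega)$ for all $r<2$.
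\end{lemma}
\begin{proof}
The difference of two states of $m$ vanishes by (R) and (C) with $G=\Ob$.

Let $y_n$ be states for $(m_n,\lambda_n)\to(m,\lambda)$ which are uniformly bounded below. Taking $\zeta=1$ in \eqref{weak} shows that $f(y_n)$ and $g(y_n)$ are bounded in $L^1$. Measures on $\Ob$ embed compactly in $W^{1,r'}(\Omega)^*$ for $r<2$. By Lemma \ref{known}(b), $\{y_n\}$ is relatively compact in $W^{1,r}(\Omega)$. The growth of $f$ and $g$ is polynomial, so every limit satisfies \eqref{weak}, and it is continuous in $\Omega$ by (R). Thus $y_n$ converges to the state of $m$.

Apply this first to nonnegative functions $w_n\in L^\infty(\Gamma)$ with $w_n\to m$, whose states lie above $y[0]\in Y$. This gives existence and $y[m]\ge y[0]$, and then the convergence statement in general. Monotonicity and the estimate in $\lambda$ pass to the limit from Lemma \ref{known}(a).
\end{proof}

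\begin{lemma}\label{barrier}
Let $\kappa\ge0$. There is $C_\kappa$ such that, for all $x_0\in\Ob$ and $0<R\le\operatorname{diam}\Omega$, some $\tau\in W^{2,\infty}(\Omega)$ satisfies $\tau\le1$, $\tau(x_0)\ge\frac13$, $\tau<0$ outside $B_R(x_0)$, and
$$|\tau|+R|\nabla\tau|+R^2|D^2\tau|\le C_\kappa\ \text{ in }\Omega\cap B_R(x_0),\qquad \dn\tau\le-\kappa/R\ \text{ on }\Gamma\cap B_R(x_0).$$
\end{lemma}
\begin{proof}
The function $d_\Gamma$ is of class $C^{1,1}$ near $\Gamma$, and $\dn d_\Gamma\le-\alpha_0$. It suffices to take
$$\tau=\tfrac23-R^{-2}|x-x_0|^2-\tfrac13\,(1-Md_\Gamma/R)_+^3$$
with $M$ large, depending only on $\kappa$, $\Omega$ and $A$.
\end{proof}

The next lemma is a Keller--Osserman estimate, up to the boundary, for differences of states.

\begin{lemma}\label{upper}
Let $x_0\in\Ob$ and $0<R\le\operatorname{diam}\Omega$. Let $y_1,y_2\ge-M$ be states, for the same $\lambda$, of two extended measures which are locally finite and equal on the possibly empty set $\Gamma\cap B_R(x_0)$. Then $h=y_2-y_1$ is continuous and locally $H^1$ on $\Ob\cap B_R(x_0)$, and $|h(x_0)|\le C R^{-\beta}$, where $C$ depends only on $M$, $\Omega$, $A$ and $f$.
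\end{lemma}
\begin{proof}
The regularity follows from (R). By (A6), $f_y(x,t)\ge t^{q-1}/C_1$ for $t\ge t_0$. Hence there are $c,t_1>0$ such that $f(x,t+s)-f(x,t)\ge cs^q$ for $t\ge-M$ and $s\ge t_1$. Take $\tau$ from Lemma \ref{barrier} with $\kappa=0$, and put $W=C_2R^{-\beta}\tau^{-\beta}$ on $G=\{\tau>0\}$. If $C_2$ is large, then $W\ge t_1$, $\dn W\ge0$ and
$$AW\ge-C\,C_2R^{-\beta-2}\tau^{-\beta-2}\ge-cW^q .$$
The set $\{h>W\}$ is relatively compact in $G$, and on it $Ah\le-cW^q$ and $\dn h\le0$. By (C), $h(x_0)\le W(x_0)\le3^\beta C_2R^{-\beta}$. The same argument applies to $-h$.
\end{proof}

A point source of increasing strength reaches this rate.

\begin{lemma}\label{lower}
For $\xi\in\Gamma$ we have $y[\delta_\xi](x)\to\infty$ as $x\to\xi$. There are $c,C>0$, independent of $\xi$, such that
$$\sup_{k>0}y[k\delta_\xi](x)\ge c|x-\xi|^{-\beta}-C\qquad(x\in\Omega).$$
\end{lemma}
\begin{proof}
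By Lemma \ref{finite} we may take $\lambda=0$, so that $y_k:=y[k\delta_\xi]\ge0$. Put $A_0=A-a_0$ and $\rho(x)=|\mathsf A(\xi)^{-1/2}(x-\xi)|$. The matrix $\mathsf A$ is Lipschitz, and the unit normal satisfies $(x-\xi)\cdot n(x)=O(\rho^2)$ on $\Gamma$. For a smooth function $H$ we therefore have, away from $\xi$ and uniformly in $\xi$,
\begin{equation}\label{radial}
-A_0H(\rho)=H''+H'/\rho+O(\rho|H''|+|H'|),\qquad \dn H(\rho)=O(\rho|H'|).
\end{equation}
Integration by parts on $\Omega\cap\{\rho>\epsilon\}$, with $\epsilon\to0$, shows that $E=\log(1/\rho)$ satisfies $AE=O(1/\rho)$ and $\dn E=c_\xi\delta_\xi+O(1)$ weakly, where $c_\xi=\pi\sqrt{\det\mathsf A(\xi)}$. Since $1/\rho\in L^{4/3}(\Omega)$, Lemma \ref{known}(b) shows that
\begin{equation}\label{log}
y_k-(k/c_\xi)\log(1/\rho)\ \text{ is bounded.}
\end{equation}
This proves the first assertion.

On $G=\{x\in\Ob:0<\rho<R\}$ put $s=\rho/R$ and
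$$Q=\log(1/s)+s^{1/2}(1+\eta\,d_\Gamma/\rho)-3 .$$
Since $d_\Gamma\le C\rho$, formula \eqref{radial} gives, for small $R$,
$$-A_0Q=R^{-2}s^{-3/2}\big(\tfrac14+O(\eta)+O(R)\big),\qquad \dn Q\le R^{-1}s^{-1/2}\big(-\alpha_0\eta+O(R)\big).$$
Fix $\eta>0$ so small that $\eta d_\Gamma/\rho\le1$ and the term $O(\eta)$ is at most $1/8$ in modulus. Then $Q\le\log(1/s)-1$. Let $v=\epsilon R^{-\beta}Q$. Where $v>0$, (A5) and (A6) give
\begin{align*}
a_0v+f(v)&\le C(v+v^q)\le C\epsilon R^{-\beta-2}s^{-3/2}\,(R^2+\epsilon^{q-1}),\\
g(v)&\le C(v+v^{(q+1)/2})\le C\epsilon R^{-\beta-1}s^{-1/2}\,(R+\epsilon^{(q-1)/2}).
\end{align*}
Hence there are $\epsilon,R_0>0$, independent of $\xi$, such that $Av+f(v)\le0$ and $\dn v+g(v)\le0$ on $\{v>0\}$ whenever $R\le R_0$.

By \eqref{log}, the set $\{v>y_k\}$ is relatively compact in $G$ for large $k$. So $y_k\ge v$ by (C). At $s=e^{-4}$ we have $Q\ge1$. Varying $R$, we obtain $\sup_ky_k\ge\epsilon(e^4\rho)^{-\beta}$ wherever $\rho\le e^{-4}R_0$, and the estimate follows.
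\end{proof}

\begin{lemma}\label{limit}
Let $\nu_n\to\nu=(F,m)$, and let $y_n$ be a state of $\nu_n$ such that
\begin{equation}\label{minor}
y_n\ge y[m']\quad\text{for every }m'\in\M\text{ with }m'\le\nu_n .
\end{equation}
Then a subsequence of $\{y_n\}$ converges in $C(\Omega)$ to a state $y$ of $\nu$, and the traces converge a.e.\ on $\Gamma$ in $(-\infty,+\infty]$.
\end{lemma}
\begin{proof}
Let $B$ be a small open ball centred in $\Ob$ whose closure misses $F$. For large $n$, the restrictions $m_n'$ of $\nu_n$ to $\Gamma\cap B$ have bounded mass, so the states $y[m_n']$ are bounded in $W^{1,r}(\Omega)$. The functions $h_n=y_n-y[m_n']$ are nonnegative, and they are locally uniformly bounded on $\Ob\cap B$ by Lemma \ref{upper}. They satisfy $Ah_n\le0$ and $\dn h_n\le0$ there. Testing with $\chi^2h_n$, for a cut-off function $\chi$, bounds them in $H^1_\loc(\Ob\cap B)$.

It follows that a subsequence of $\{y_n\}$ converges to some $y\ge y[0]$ near each compact subset of $\Ob\setminus F$, weakly in $W^{1,r}$ and strongly in every $L^s$, in the domain and on the boundary. The limit satisfies \eqref{weak}. The estimate in (R) gives convergence in $C(\Omega)$.

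Fix $\xi\in F$ and $k>0$. Choose $R_n\to0$ so slowly that $\nu_n(\Gamma\cap B_{R_n}(\xi))>k$ for large $n$. There is a measure $m_n''\le\nu_n$ of mass $k$ carried by this ball. One may take a Dirac mass at a point of $F_n$ if the ball contains such a point, and otherwise a multiple of a restriction of $\nu_n$. Then $m_n''\to k\delta_\xi$, and
\begin{equation}\label{dirac}
y_n\ge y[m_n'']\to y[k\delta_\xi]\quad\text{in }L^1(\Omega)\text{ and }L^1(\Gamma).
\end{equation}
Since $\xi$ and $k$ are arbitrary, Lemma \ref{lower} gives \eqref{blow}.

Finally, let $M>0$. Each $\xi\in F$ has a neighbourhood on which $y[\delta_\xi]>M+1$. Covering $F$ by finitely many of them and using \eqref{dirac}, we get $\sigma(F\cap\{y_n<M\})\to0$. Hence a further subsequence tends to $+\infty$ a.e.\ on $F$.
\end{proof}

The main step is to show that the limit does not depend on how the infinite flux is built up.

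\begin{lemma}\label{unique}
Every $\nu\in\Mb$ has a unique state $y[\nu]$, and $y[\nu]\ge y[m']$ for all finite $m'\le\nu$. There are $m_j\in\M$, independent of $\lambda$, such that $m_j\to\nu$ and $y[m_j]$ increases to $y[\nu]$ in $C(\Omega)$ and a.e.\ on $\Gamma$.
\end{lemma}
\begin{proof}
By Lemma \ref{finite} we may assume that $\nu=(F,m)$ with $F\ne\emptyset$. Write $d=d_F$, choose a sequence $\{\xi_i\}$ dense in $F$, and put
$$\tilde m_j=j\sum_{i\le j}\delta_{\xi_i},\qquad m_j=\tilde m_j+m|_{\{d>1/j\}} .$$
These sequences increase and converge to $(F,0)$ and $\nu$, respectively. States of finite measures satisfy \eqref{minor}. By Lemma \ref{limit}, $y[\tilde m_j]$ increases to a state $y_F$ of $(F,0)$, and $y[m_j]$ increases to a state $y_1\ge y_F$ of $\nu$.

Let $y_2$ be any state of $\nu$, and put $h=y_2-y_1$. Apply Lemma \ref{upper} to the pairs $y_1,y_2$ and $y[0],y_F$. It shows that $h$ and $y_F$ are continuous and locally $H^1$ on $\Ob\setminus F$, and that
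\begin{equation}\label{size}
|h|+|y_F|\le Cd^{-\beta}.
\end{equation}
Away from $F$ we have $Ah+b_1h=0$ and $\dn h+b_2h=0$. Here $b_1,b_2\ge0$ are the difference quotients of $f,g$ between $y_1$ and $y_2$, understood as derivatives where $y_1=y_2$. They will occur only in pointwise inequalities, so their integrability plays no role.

\medskip\emph{Claim 1.} There are $c,C,\kappa>0$ and a function $Z$, continuous and locally $H^1$ on $\Ob\setminus F$, such that $cd^{-\beta}\le Z\le Cd^{-\beta}$ and
\begin{equation}\label{strict}
AZ+b_1Z\ge c\,(b_1+d^{-2})\,d^{-\beta},\qquad \dn Z+b_2Z\ge c\,(b_2-\kappa/d)_+\,d^{-\beta}.
\end{equation}

By \eqref{blow}, there is $d_0>0$ such that $y_F,y_1,y_2\ge\max\{t_0,cd^{-\beta}\}$ on $\{d<d_0\}$. On this set let $T=\max\{y_1,y_2\}$ and $\theta=\min\{y_1,y_2\}/T$. Then $T\ge y_F$, and \eqref{size} gives $\theta\ge\theta_0$ for a constant $\theta_0\in(0,1)$. The function $(1-\theta^{1+\delta})/(1-\theta)$ increases strictly from $1$ to $1+\delta$ on $[0,1]$. Hence (A6) yields, for some $\delta'>0$,
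\begin{equation}\label{secant}
b_1\ge\frac{1-\theta^{1+\delta}}{1-\theta}\,\frac{f(T)}T\ge(1+\delta')\frac{f(y_F)}{y_F},\qquad b_2\ge\frac{g(T)}T\ge\frac{g(y_F)}{y_F}.
\end{equation}
On the same set, $f(y_F)/y_F\ge cd^{-2}$ and $g(y_F)/y_F\le C_1y_F^{(q-1)/2}\le\kappa/d$ for some $\kappa$.

Let $Z_0\in Y$ solve $AZ_0=M$, $\dn Z_0=M+|\psi|$, and put $Z=y_F+Z_0$. Comparison with a constant gives $Z_0\ge M/\|a_0\|_\infty$. Take $M$ so large that $Z\ge1$ everywhere, and that $M\ge1+f(y_F)$ and $M\ge g(y_F)$ on $\{d\ge d_0\}$. Then $Z$ is comparable to $d^{-\beta}$, and
$$AZ+b_1Z=M-f(y_F)+b_1Z,\qquad \dn Z+b_2Z\ge M-g(y_F)+b_2Z .$$
On $\{d\ge d_0\}$ the right sides are at least $1+b_1$ and $b_2$. On $\{d<d_0\}$, by \eqref{secant}, they are at least $\frac{\delta'}{1+\delta'}b_1y_F$ and $(b_2-\kappa/d)_+y_F$, and $b_1\ge cd^{-2}$ there. This proves Claim 1.

\medskip\emph{Claim 2.} $h=0$.

The number $t_*=\sup|h|/Z$ is finite by \eqref{size}. Let $x_0\in\Ob\setminus F$ and $R=d(x_0)/2$. Take $\tau$ from Lemma \ref{barrier}, with $\kappa$ as in Claim 1. On $G=\Ob\cap B_R(x_0)$ we have $R\le d\le3R$, and so
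$$A\tau+b_1\tau\le Cd^{-2}+b_1,\qquad \dn\tau+b_2\tau\le b_2-\kappa/d .$$
By \eqref{strict}, there is $\eta>0$, independent of $x_0$, such that $Z_1=Z-\eta R^{-\beta}\tau$ satisfies $AZ_1+b_1Z_1\ge0$ and $\dn Z_1+b_2Z_1\ge0$ on $G$.

Each of the functions $v=\pm h-t_*Z_1$ is nonpositive where $\tau\le0$. On $\{v>0\}$ it satisfies $Av\le-b_1v\le0$ and $\dn v\le-b_2v\le0$. By (C),
$$|h(x_0)|\le t_*\big(Z(x_0)-\tfrac13\eta R^{-\beta}\big)\le t_*(1-\eta')Z(x_0),$$
with $\eta'>0$ independent of $x_0$. Thus $t_*\le(1-\eta')t_*$, and Claim 2 follows.

\medskip
Finally, let $m'\le\nu$ be finite. The least upper bounds $m'\vee m_j$ also converge to $\nu$. Lemma \ref{limit} and uniqueness give $y[\nu]=\lim_jy[m'\vee m_j]\ge y[m']$.
\end{proof}

\section{Proof of the main results}\label{S4}

\noindent\textbf{The closure of the admissible set (Theorem \ref{T1})}

\medskip
Assertion (i) follows from Lemmas \ref{finite} and \ref{unique}.

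We show next that every sequence $\{\nu_n\}\subset\Mb$ has a convergent subsequence. Let $\{O_j\}$ be a countable base of $\Gamma$. After extraction, $\nu_n(O_j)$ converges in $[0,\infty]$ for each $j$. Define $\Gamma\setminus F$ as the union of those $O_j$ for which the limit is finite. Then $\nu_n(O)\to\infty$ for every open $O$ meeting $F$. On each compact subset of $\Gamma\setminus F$ the masses are eventually bounded, so a diagonal extraction produces $m$.

By Lemmas \ref{limit} and \ref{unique}, $\nu_n\to\nu$ implies $y[\nu_n]\to y[\nu]$ in $C(\Omega)$. The state determines $\nu$. Indeed, since $\beta q>2$, the set $F$ consists of the points near which $y[\nu]$ is not in $L^q$, and $m$ is then given by \eqref{weak}. Together with sequential compactness, this shows that $y[\nu_n]\to y[\nu]$ implies $\nu_n\to\nu$. We may therefore metrize $\Mb$ by means of its image in $C(\Omega)$, which is compact.

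By \eqref{slack}, the admissible states are the functions $y[w]$ with $0\le w\in L^2(\Gamma)$. They are dense in the image by Lemmas \ref{finite} and \ref{unique}. \hfill$\Box$

\bigskip\noindent\textbf{Existence and upper semicontinuity (Theorem \ref{T2})}

\begin{lemma}\label{gamma}
The function $I$ is lower semicontinuous on $\Mb\times\Pi_0\times\Lambda$. For each $\nu\in\Mb$ there are $0\le w_j\in L^\infty(\Gamma)$ with $w_j\to\nu$ and $I(w_j,\bar\mu,\bar\lambda)\to I(\nu,\bar\mu,\bar\lambda)$.
\end{lemma}
\begin{proof}
Let $(\nu_n,\mu_n,\lambda_n)\to(\nu,\mu,\lambda)$, and pass to a subsequence which realizes the lower limit of $I$. By Lemma \ref{limit} and Theorem \ref{T1}(i), we may assume that the states $y_n$ converge to $y[\nu,\lambda]$ in $\Omega$ and a.e.\ on $\Gamma$. At a.e.\ point of $F$, (A2) gives
$$\liminf_n\ell(x,y_n,\mu_n^{(2)})\ge\lim_n\ell(x,t,\mu_n^{(2)})=\ell(x,t,\mu^{(2)})\qquad(t\ge t_0),$$
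and we let $t\to\infty$. Elsewhere the integrands converge a.e. Fatou's lemma gives lower semicontinuity.

If $\nu$ is finite, any bounded functions $w_j\ge0$ with $w_j\to\nu$ will do, by (A1) and the convergence of the states in $L^{p_0}(\Omega)$ and $L^{p_0}(\Gamma)$. For general $\nu$ it is then enough to show that $I(m_j,\bar\mu,\bar\lambda)\to I(\nu,\bar\mu,\bar\lambda)$, with $m_j$ from Lemma \ref{unique}. If the right side is infinite, this follows from lower semicontinuity. If it is finite, we use $y[0]\le y[m_j]\le y[\nu]$. By (A1) and (A2), the integrands at $y[m_j]$ are bounded above by those at $y[\nu]$ plus a fixed integrable function, so dominated convergence applies.
\end{proof}

For $\gamma=0$, assertion (i) follows from lower semicontinuity and compactness. For $\gamma>0$ we argue as in \cite{SD}. A minimizing sequence of controls is bounded in $L^2(\Gamma)$. Along a weakly convergent subsequence the states converge in $Y$, so the limit is admissible and optimal.

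The formula for $\bar V:=V(0,\bar\mu,\bar\lambda)$ follows from Lemma \ref{gamma}. Now let $(\gamma_n,\mu_n,\lambda_n)\to(0,\bar\mu,\bar\lambda)$, and denote the optimal values by $V_n$. For fixed $0\le w\in L^\infty(\Gamma)$, the states $y[w,\lambda_n]$ converge in $Y$, and the controls $w-g(y[w,\lambda_n])-\lambda_n^{(2)}$ are bounded in $L^2(\Gamma)$. Hence $\limsup V_n\le I(w,\bar\mu,\bar\lambda)$. By Lemma \ref{gamma}, $\limsup V_n\le\bar V$.

Let $(y_n,\nu_n)\in S(\gamma_n,\mu_n,\lambda_n)$. By Theorem \ref{T1}, every subsequence has a further subsequence converging to some $(y[\nu,\bar\lambda],\nu)$. The control cost is nonnegative, so along it
$$\bar V\le I(\nu,\bar\mu,\bar\lambda)\le\liminf I(\nu_n,\mu_n,\lambda_n)\le\liminf V_n\le\limsup V_n\le\bar V .$$
Thus $V_n\to\bar V$, and the limit belongs to $S(0,\bar\mu,\bar\lambda)$. In particular, the points $(y_n,\nu_n)$ cannot all stay outside an open set containing $S(0,\bar\mu,\bar\lambda)$. This is upper semicontinuity. If that set has one element, lower semicontinuity follows because the values of $S$ are nonempty. \hfill$\Box$

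\bigskip\noindent\textbf{The critical exponent (Theorem \ref{T3})}

\medskip
The function $|x-\xi|^{-\beta}$, $\xi\in\Gamma$, belongs to $L^p(\Omega)$ if and only if $p\beta<2$, that is, $q>p+1$.

(i) If $q\le p+1$, then \eqref{blow} shows that $I(\nu,\bar\mu,\bar\lambda)=\infty$ whenever $F\neq\emptyset$. Consider solutions $(y_n,\nu_n)$ for parameters tending to $(0,\bar\mu,\bar\lambda)$. By the preceding proof, a subsequence of $\{\nu_n\}$ converges to an optimal $\nu$, which must be finite. Taking $\zeta=1$ in the definition of convergence, we see that $\nu_n$ is eventually finite and $\nu_n(\Gamma)\to\nu(\Gamma)$. This excludes any such sequence with $\nu_n(\Gamma)\to\infty$, which proves the uniform bound. The convergence of the states follows from Lemma \ref{finite}.

(ii) Let $\nu_0=(\{\xi\},0)$ with $\xi\in\Gamma$, and let $y_d=y[\nu_0,\bar\lambda]$. By \eqref{size}, $y_d\in L^p(\Omega)$. Then (A1) holds, and (A2) holds because $|s-y_d|\le\max\{|y_d|,|t-y_d|\}$ for $0\le s\le t$. By Theorem \ref{T1}, $\nu_0$ is the only control with zero cost. By Theorem \ref{T2}(ii), the infimum over $\M$ is zero as well, so it is not attained.

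By Theorem \ref{T2}(iii), the optimal states $y_\gamma\ge y[0]$ converge to $y_d$ in $C(\Omega)$. Since $\int_\Omega f(y_d)\,dx=\infty$, Fatou's lemma gives
$$\int_\Gamma(u_\gamma+\bar\lambda^{(1)})\,d\sigma=\int_\Omega\big(a_0y_\gamma+f(y_\gamma)\big)dx\longrightarrow\infty ,$$
which completes the proof. \hfill$\Box$

\bigskip\noindent\textbf{The structure of the solutions (Theorem \ref{T4})}

\medskip
From now on $(\mu,\lambda)=(\bar\mu,\bar\lambda)$. We use the Hartman--Wintner theorem in the following form (see \cite{HW}, \cite{Al} and \cite[Chapter 7]{Sc}).

\medskip\noindent(\textbf{HW}) \emph{Let $v\not\equiv0$ solve $Av+bv=0$ in a connected open subset of $\mathbb R^2$, where the leading coefficients are Lipschitz and $b\ge0$ is locally bounded. Then $v$ is of class $C^1$, and the common zeros of $v$ and $\nabla v$ are isolated.}

\medskip
In particular, two states which agree on an open set are equal.

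Since $\Gamma$ is connected, a conformal map $\Phi$ of the unit disc onto $\Omega$ extends to a homeomorphism of the closures. Put $\Omega_s=\Phi(B_s(0))$ and $\Sigma_s=\partial\Omega_s$. Fix $s_0<1$ such that $\Omega_{s_0}$ contains the compact set in (A7), and let $D=\Omega\setminus\overline{\Omega_{s_0}}$. We call $s\in(s_0,1)$ \emph{regular} for $\phi\in C^1(D)$ if all zeros of $\phi|_{\Sigma_s}$ are simple. They are then finite in number, and regularity and this number persist under small $C^1$ perturbations.

Every nontrivial solution $\phi$ of $A\phi+b\phi=0$ in $D$ has a regular $s$. Indeed, by (HW) its zero set consists of countably many points and countably many $C^1$ curves. By Sard's theorem in one variable, almost every $s$ is a regular value of $|\Phi^{-1}|$ on each curve and is not attained at any of the points.

We do not differentiate the cost at an infinite control. The next lemma obtains an adjoint state from bounded controls, whose number of switchings is estimated independently of the bound.

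\begin{lemma}\label{count}
Let $(\bar y,\bar\nu)\in S(0,\bar\mu,\bar\lambda)$ with $\bar\nu=(F,m)$. Equation \eqref{adj} has a solution $\phi$ with $\|\phi\|_{H^1(\Omega)}\le C_0\|L_y(\bar y)\|_{L^2(\Omega)}$ and the following property. If $s$ is regular for $\phi$ and $\phi$ has $n$ zeros on $\Sigma_s$, then $F\cup\operatorname{supp}m$ is a union of at most $N=\max\{n,1\}$ sets, each of which is a point or a closed arc contained in $F$.
\end{lemma}
(We count $\Gamma$ itself as an arc.)

\medskip
\begin{proof}
The function $I(\nu,\bar\mu,\bar\lambda)+\frac12\|y[\nu]-\bar y\|^2_{L^2(\Omega_{s_0})}$ is continuous on $\Mb$, and $\bar\nu$ is its only minimizer. Let $w_k$ minimize it over the compact set $\{w:0\le w\le k\}$, and put $y_k=y[w_k]$. These sets increase and have a dense union, so $w_k\to\bar\nu$. Let $\phi_k\in Y$ solve
\begin{equation}\label{adjk}
A\phi_k+f_y(y_k)\phi_k=L_y(y_k)+\mathbf 1_{\Omega_{s_0}}(y_k-\bar y),\qquad \dn\phi_k+g_y(y_k)\phi_k=0 .
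\end{equation}
The first-order condition for box constraints \cite[Chapter 4]{Tr} says that $\int_\Gamma\phi_k(w-w_k)\,d\sigma\ge0$ whenever $0\le w\le k$. Thus, a.e.\ on $\Gamma$,
\begin{equation}\label{bang}
w_k=k\ \text{ where }\phi_k<0,\qquad w_k=0\ \text{ where }\phi_k>0 .
\end{equation}
The right side of the first equation in \eqref{adjk} tends to $L_y(\bar y)$ in $L^2(\Omega)$. So a subsequence of $\{\phi_k\}$ converges weakly in $H^1(\Omega)$ to a solution $\phi$ of \eqref{adj} with the stated bound. By interior $W^{2,r}$ estimates, it also converges in $C^1$ on compact subsets of $D$. Let $s$ and $n$ be as in the statement, and take $k$ so large that $\phi_k$ has exactly $n$ zeros on $\Sigma_s$, all simple.

\medskip\emph{Claim 1.} Each of the sets $\Gamma\cap\{\phi_k<0\}$ and $\Gamma\cap\{\phi_k>0\}$ has at most $N$ components.

Let $z\in Y$ solve \eqref{adjk} with the right side of the first equation replaced by $\mathbf 1_{\Omega_{s_0}}$. The strong maximum principle gives $z>0$ in $\Omega$. We also have $z>0$ on $\Gamma$. Indeed, for large $M$ the function $ze^{-Md_\Gamma}$ has a nonnegative conormal derivative and solves, near $\Gamma$, an equation with bounded lower-order coefficients. After flattening and even reflection it is a nonnegative supersolution, and the weak Harnack inequality \cite[Theorem 8.18]{GT} applies.

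Let $x_1,\dots,x_l$, $l\ge2$, be points in cyclic order which lie in distinct components of $\Gamma\cap\{\phi_k<0\}$. Between $x_i$ and the next point there is a zero $x_i'\in\Gamma$ of $\phi_k$. For small $t>0$, the function $v=\phi_k+tz$ is negative at each $x_i$, is positive at each $x_i'$, and has exactly $n$ zeros on $\Sigma_s$.

Consider the components of $\{v\ne0\}$ in the closed annulus $\Ob\setminus\Omega_s$. They are relatively open and path connected. Each of them meets $\Sigma_s$, for otherwise (C) could be applied on it to $|v|-\epsilon$ for every $\epsilon>0$.

Suppose that $x_i$ and $x_j$, $i\ne j$, lie in the same component. Then a path in the annulus, on which $v<0$, joins them. The points $x_i'$ and $x_j'$ can be joined to $\Sigma_s$ by paths on which $v>0$, and then to each other through $\Omega_s$. We obtain two disjoint paths in the closed topological disc $\Ob$ whose end points interlace on $\Gamma$, which is impossible.

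Hence the points $x_i$ lie in $l$ different components. Each of these contains one of the $N$ components of $\Sigma_s\cap\{v\ne0\}$, so $l\le N$. The same argument applies to $-\phi_k$.

\medskip\emph{Claim 2.} $\phi_k$ has finitely many zeros on $\Gamma$.

By Claim 1, its zero set on $\Gamma$ is a finite union of points and arcs. On an arc of zeros we would also have $\dn\phi_k=0$. Extend $\mathsf A$ across the arc as a Lipschitz elliptic matrix, and extend $\phi_k$ by zero. The result is a local weak solution which vanishes on an open set. By (HW), $\phi_k=0$ in $D$, contrary to the choice of $k$.

\medskip
By \eqref{bang} and the two claims, $w_k=k\sum_i\mathbf 1_{E_{k,i}}$ a.e., with at most $N$ disjoint arcs $E_{k,i}$. Along a subsequence, the number of arcs is constant, the closure of $E_{k,i}$ converges to a point or closed arc $E_i$, and $k\,\sigma(E_{k,i})\to c_i\in[0,\infty]$. If $E_i$ has positive length, then $c_i=\infty$ and the mass of $w_k$ tends to infinity on every open set meeting $E_i$. Since $w_k\to\bar\nu$, the set $F$ is the union of the $E_i$ with $c_i=\infty$, and $m$ is the sum of the masses $c_i$ at the remaining points $E_i$ outside $F$.
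\end{proof}

(i) If the solution is nondegenerate, the function $\phi$ of Lemma \ref{count} does not vanish identically in $D$. It therefore has a regular $s$, and the lemma gives the assertion.

\medskip
(ii) The tracking cost is jointly continuous in $(\nu,y_d)\in\Mb\times L^2(\omega)$. Hence, when the targets converge, the solutions accumulate only at solutions for the limit target.

Let $\mathcal H$ be the closure in $L^2(\omega)$ of $\{z|_\omega:z\in H^1(\Omega),\ Az=0\text{ in }\Omega\}$, and let $P$ be the orthogonal projection onto $\mathcal H$. By (HW), $\mathcal H$ has infinite dimension. So $P$ maps no nonempty open set into a compact set.

Suppose that $\phi\in H^1(\Omega)$ vanishes near $\Gamma$ and that
\begin{equation}\label{deg}
A\phi+f_y(y[\nu])\phi=\mathbf 1_\omega h\ \text{ in }\Omega,\qquad\|h\|_{L^2(\omega)}\le M,
\end{equation}
for some $\nu\in\Mb$. By (HW), $\phi=0$ on the connected set $\Omega\setminus\overline\omega$. Testing with $\phi$ gives $\|\phi\|_{H^1}\le CM$. Testing with solutions of $Az=0$ gives $Ph=P(f_y(y[\nu])\phi)$. The map $\nu\mapsto f_y(y[\nu])$ is continuous from $\Mb$ to $L^\infty(\omega)$. By Rellich's theorem, we conclude that
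\begin{equation}\label{compact}
Ph\in\mathcal C_M,
\end{equation}
where $\mathcal C_M\subset\mathcal H$ is a compact set independent of $\nu$, $\phi$ and $h$.

Let $\mathcal D$ be the set of targets which have a degenerate solution. Apply \eqref{compact} to $h=\bar y-y_d$. As the states form a compact subset of $L^2(\omega)$, the projection $P$ maps bounded subsets of $\mathcal D$ into compact sets. Thus $\mathcal D$ has empty interior. It is also closed, because the functions $\phi$ are supported in $\overline\omega$ and bounded in $H^1(\Omega)$, so that one can pass to the limit in \eqref{adj}.

\medskip
(iii) Let $\nu_0$ be a sum of $N$ distinct Dirac measures. It is the only solution for the target $y[\nu_0]|_\omega$. For nearby targets all solutions are close to $\nu_0$, so they are finite and charge each of $N$ disjoint open sets. Intersecting a neighbourhood of this target with the complement of $\mathcal D$ and using (i) proves the first statement.

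For the second, let $y_*=y[(\Gamma,0)]$ and $z_\nu=y_*-y[\nu]$. Below, $\|\cdot\|$ is the norm of $L^2(\omega)$. By Lemma \ref{unique}, $z_\nu\ge0$. It solves an equation $Az_\nu+bz_\nu=0$ in $\Omega$ in which $b\ge0$ is locally bounded, uniformly in $\nu$. Harnack's inequality gives $\sup_\omega z_\nu\le C\inf_\omega z_\nu$. Hence there are $c>0$ and an open ball $\mathcal B\subset L^2(\omega)$, centred at the constant $1$, such that
\begin{equation}\label{harnack}
\int_\omega hz_\nu\,dx\ge c\|z_\nu\|\qquad(h\in\mathcal B,\ \nu\in\Mb).
\end{equation}
Put $M=2\sup_{h\in\mathcal B}\|h\|$. By Harnack's inequality on a larger subdomain and interior estimates, the closure $\mathcal E$ of $\{tz_\nu:t>0,\ \nu\in\Mb,\ \|tz_\nu\|\le M\}$ in $L^2(\omega)$ is compact. We can therefore choose $h_0\in\mathcal B$ with $Ph_0\notin P\mathcal E+\mathcal C_M$.

Consider targets $y_d=y_*-\epsilon h$ with $\epsilon>0$ and $h\in\mathcal B$. The cost of $\nu$ is $\frac12\|\epsilon h-z_\nu\|^2$. The constant controls $w=k$ give $z_w\neq0$ and $\|z_w\|\to0$ as $k\to\infty$. By \eqref{harnack}, they eventually have a smaller cost than $(\Gamma,0)$. So every solution $\nu$ has $F\ne\Gamma$. Comparison with $(\Gamma,0)$ also gives $\|h-z_\nu/\epsilon\|\le\|h\|$, and hence $z_\nu/\epsilon\in\mathcal E$.

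We claim that $F$ contains an arc whenever $\epsilon$ and $\|h-h_0\|$ are small enough. Otherwise there are $\epsilon_j\to0$, $h_j\to h_0$ and corresponding solutions $\nu_j$ whose sets $F_j$ contain no arc. Since $\|z_{\nu_j}\|\to0$, compactness and (HW) give $\nu_j\to(\Gamma,0)$. Let $\phi_j$ be the functions provided by Lemma \ref{count}. Along a subsequence, $z_{\nu_j}/\epsilon_j\to z\in\mathcal E$, and $\phi_j/\epsilon_j$ converges, weakly in $H^1(\Omega)$ and locally in $C^1(D)$, to a solution of
$$A\phi+f_y(y_*)\phi=\mathbf 1_\omega(h_0-z),\qquad\|h_0-z\|\le M .$$
By \eqref{compact} and the choice of $h_0$, $\phi$ does not vanish identically in $D$. Take $s$ regular for $\phi$. For large $j$ it is regular for $\phi_j$, with the same number of zeros. By Lemma \ref{count}, $\nu_j$ is then carried by a set of at most $N$ points, with $N$ independent of $j$. This is incompatible with $\nu_j\to(\Gamma,0)$, and the claim follows. The targets covered by the claim form a nonempty open set, so Theorem \ref{T4} is proved. \hfill$\Box$

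\end{document}
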